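# Stable Recovery from Highly Corrupted Measurements with Optimal-Order Sampling in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a nearly $s$-sparse signal $x\in\mathbb R^n$ from $b=Ax+f+e\in\mathbb R^m$, where $f$ is a sparse adversarial corruption and $e$ is bounded noise. We construct a random matrix $A$ that can be applied in $O(N\log N)$ real arithmetic operations, $N\asymp\max\{m,n\}$. With probability at least $0.9$, $[A,I]$ satisfies the generalized restricted isometry property at the Gaussian rate, with no extra logarithm. For each fixed $\varepsilon>0$, we deduce a matrix with $O_\varepsilon(s\log(\mathrm en/s))$ rows that tolerates any $(1/2-\varepsilon)m$ corruptions. Given a bound on $\|e\|_2$, its decoder has constant $\ell_2$ noise amplification and uses $O_\varepsilon(N\log N)$ operations per bit of accuracy. The case $s=n$ gives stable real error-correcting codes of constant rate. We also prove lower bounds for linear circuits of fan-in and fan-out two that compute a matrix of bounded norm stably correcting $\Omega(n)$ errors. Such circuits need size $\Omega(n\log n)$ if their round-off gain is $O(\log n)$, as for the FFT, and size $\Omega(n\log\log n)$ if their coefficients are bounded.

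**Index Terms**—Corrupted compressed sensing, restricted isometry property, fast transforms, real error-correcting codes, circuit lower bounds.

## I. INTRODUCTION

Compressed sensing recovers a nearly $s$-sparse signal $x\in\mathbb R^n$ from about $s\log(\mathrm en/s)$ linear measurements [2], [3]. When some measurements are grossly wrong, the data become

$$b=Ax+f+e,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, the vector $f$ has at most $t$ nonzero entries of arbitrary size, and $e$ is noise. Li, Chen and Li [1] showed that an extended Dantzig selector and an extended Lasso are stable when $[A,I]$ satisfies the generalized restricted isometry property (RIP). Gaussian matrices have this property once

$$m\ge C\big(s\log(\mathrm en/s)+t\log(\mathrm em/t)\big);\tag{2}$$

see [4], [5]. Thus a constant fraction of the measurements may be corrupted. For $\ell_1$ regression the limiting fraction is about $0.239$ [6]. However, each product with a Gaussian matrix costs $mn$ operations.

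The known fast matrices have weaker guarantees. The results of [5], [7] for bounded orthonormal systems require randomly located corruptions. Zhang, Gan, Ling and Sun [8] proved the generalized RIP for structured matrices, with polylogarithmic losses in both $s$ and $t$, so the tolerated fraction tends to zero. The fast embeddings of [9] also need polylogarithmic oversampling. Even for $t=0$, the bounds for subsampled Fourier matrices contain extra logarithms [10]. The constructions of [11], [12] attain (2) in time $O(n\log n)$ only for $s$ up to roughly $\sqrt n$.

For $s=n$, (1) is the problem of error correction over the reals [2]. Over finite fields, Spielman [13] obtained good codes with linear-time encoding and decoding. Over the reals, stability in $\ell_2$ is an additional constraint. Indyk's embedding [14] has vanishing rate, and the subspaces of Guruswami, Lee and Razborov [15] have growing distortion. Those of Guruswami, Lee and Wigderson [16] have constant rate and distortion, but use dense blocks of polynomial size. Sparse matrices give $\ell_1$ guarantees [17], but the kernels of random sparse matrices are not spread in $\ell_2$ [18].

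We prove three results.

1. Condition (2) is attained, for all $s$ and $t$, by a random matrix with $O(N\log N)$ multiplication (Theorem 1).
2. With a designed matrix and a known noise bound, any fixed fraction of corruptions below $1/2$ can be corrected stably from $O(s\log(\mathrm en/s))$ measurements. Decoding takes $O(N\log N)$ operations per bit of accuracy (Theorem 2). To our knowledge, this speed was not previously available for any constant fraction with this number of measurements and constant $\ell_2$ stability.
3. For $m\asymp n$, the encoding cost is optimal among linear circuits of fan-in and fan-out two whose round-off gain is of the same order as that of the FFT. Moreover, stable real codes correcting a constant fraction of errors have no linear-size encoders with bounded coefficients (Theorem 3).

Our construction applies small transforms at the vertices of an expander, following [14]–[16]. It composes transforms with random signs, following [11], [19], [20]. The main new step is Lemma 3, which removes the logarithmic loss of the randomized Hadamard transform while keeping the matrix square and orthogonal.

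Section II contains the definitions and lemmas. Sections III and IV give the recovery results, and Section V gives the lower bounds. The theorems are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\chi_i$ for the $i$th basis vector. The $\ell_1$ distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)$. The symbols $D,D',D_1,\dots$ denote independent diagonal matrices of independent uniform signs. The constant $C$ may change from line to line. Running times count real arithmetic operations and comparisons, after polynomial-time preprocessing.

## II. DEFINITIONS AND SUPPORTING LEMMAS

**Definition 1** ([5]). The constant $\delta_{s,t}$ of $[A,I]$ is the least $\delta$ such that

$$\big|\|Ax+f\|^2-\|x\|^2-\|f\|^2\big|\le\delta(\|x\|^2+\|f\|^2)$$

for all $s$-sparse $x$ and $t$-sparse $f$.

**Definition 2.** For $U\in\mathbb R^{N\times N}$ and real $k\ge0$, let $\theta_k(U)$ be the largest norm of a submatrix with at most $k$ rows and at most $k$ columns. We call $U$ *$(K,\alpha)$-mixing* if it is orthogonal and $\theta_k(U)\le K(k/N)^\alpha$ for all $k$.

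**Definition 3.** A *$(d,\lambda)$-expander* is a $d$-regular bipartite multigraph whose neighbor-averaging operator $\mathcal M$ has norm at most $\lambda$ on functions of mean zero.

If $g$ is a function on either side with mean $\bar g$, then for every $\xi>0$,

$$\#\{v:|\mathcal Mg(v)-\bar g|\ge\xi\}\le\lambda^2\|g\|^2/\xi^2.\tag{3}$$

A *rotation* will mean an orthogonal map acting on at most two coordinates. We call a statement *likely* if, for every fixed $q>0$, it holds with probability at least $1-q$ once its constants are large enough in terms of $q$. The construction uses a bounded number of likely statements.

### A. Auxiliary Lemmas

The first lemma collects known facts.

**Lemma 1.**

(i) (Hoeffding; Hanson–Wright [21].) Let $\zeta$ be a vector of independent uniform signs. For a fixed vector $u$ and $r>0$, we have $|\langle u,\zeta\rangle|\le r\|u\|$ with probability at least $1-2\mathrm e^{-r^2/2}$. For a fixed matrix $M$, with probability at least $1-2\mathrm e^{-r}$,

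$$\big|\|M\zeta\|^2-\|M\|_F^2\big|\le C\big(\sqrt r\,\|M^TM\|_F+r\|M\|^2\big).$$

(ii) (Nets; see [3].) There is a set of at most $\exp(4k\log(\mathrm eN/k))$ $k$-sparse unit vectors that contains a $1/4$-net of the unit sphere of every $k$-dimensional coordinate subspace of $\mathbb R^N$. The largest absolute value of a bilinear or quadratic form on sparse unit vectors is at most twice its largest absolute value on such nets.

(iii) (Rudelson–Vershynin [22]; see also [3, Ch. 12].) For the orthogonal Walsh–Hadamard matrix $H$ of order $N\ge2$,

$$\mathbb E\max_{|S|\le k}\|(HDH)_{S,S}\|\le C\sqrt{k/N}\,\log^2N.$$

(iv) (Expanders; see [23].) There is a power of two $d_0$ such that, for every $j\ge1$, a $(d_0^j,2^{-j})$-expander with any prescribed number of vertices per side can be constructed in time polynomial in its size.

Sum the bound (iii), multiplied by $\sqrt{N/k}$, over dyadic $k$. By Markov's inequality, it is likely that $V=HDH$ satisfies

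$$\theta_k(V)\le\Lambda\sqrt{k/N}\quad\text{for all }k,\qquad\Lambda=C\log^3N\ge2.\tag{4}$$

This is useful only at polylogarithmically small densities $k/N$. At such densities, a similar bound survives multiplication by arbitrary orthogonal matrices.

**Lemma 2.** Let $P,Q,V$ be fixed orthogonal matrices, with $V$ satisfying (4). It is likely that

$$\theta_k(PDVD'Q)\le C(k/N)^{1/8}\quad\text{for all }k\le3\Lambda^{-8}N.$$

*Proof:* Fix an integer $k\ge1$ and put

$$\rho=k/N,\qquad p_k=k\log(\mathrm eN/k),\qquad a=(\sqrt\rho\,N)^{-1/2}.\tag{5}$$

Then $a\sqrt{p_k}\le C\rho^{1/5}$. Take $x,y$ in the net of Lemma 1(ii). Write $Qx=u+u'$ and $P^Ty=w+w'$, where $u'$ and $w'$ contain the entries of magnitude at most $a$. The vectors $u,w$ are $\sqrt\rho N$-sparse, and

$$\langle y,PDVD'Qx\rangle=\langle Dw,VD'u\rangle+\langle Dw',VD'u\rangle+\langle DP^Ty,VD'u'\rangle.$$

By (4), the first term has magnitude at most $\Lambda\rho^{1/4}\le C\rho^{1/8}$. Apply Hoeffding's inequality to the second term in $D$ and to the third in $D'$. Both have magnitude at most $ra\sqrt{p_k}$, except with probability $4\exp(-r^2p_k/2)$. For a large constant $r$, we may take a union bound over the net and over $k$, since $p_k\ge k$. ∎

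We next treat the remaining densities. Index the coordinates of $\mathbb R^N$ by the edges of a $(d,\lambda)$-expander with $n_0=N/d$ vertices per side. Given $B\in\mathbb R^{d\times d}$, let $B_L$ apply $B$ to the $d$ coordinates at each left vertex. Define $B_R$ in the same way on the right.

**Lemma 3.** Suppose that $V$ is orthogonal and satisfies (4), that $\lambda=\Lambda^{-8}$, and that $B$ is $(K,\alpha)$-mixing with $0<\alpha\le1/2$. Put

$$W=D_3B_LD_2B_RD_1B_L,$$

and let $W'$ be a copy with independent signs $D_1',D_2',D_3'$. It is likely that $U=W'^TVW$ is $(CK,\alpha/4)$-mixing.

*Proof:* Use the notation (5), and let $\beta=2\rho^{1/4}$, so that $a^2=4/(\beta^2N)$. If $\rho\le\lambda$, apply Lemma 2 conditionally on all signs except $D_3,D_3'$. If $\beta>1$, the bound is trivial. We may therefore assume $\rho>\lambda$ and $\beta\le1$. A second application of Lemma 2 shows it is likely that

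$$\theta_{3\lambda N}(B_L^TD_3'VD_3B_L)\le C\lambda^{1/8}.\tag{6}$$

Fix a $k$-sparse unit vector $x$. We shall construct decompositions

$$\begin{aligned}B_Lx&=x_1+u_1+r_1,\\ B_RD_1x_1&=x_2+z+u_2+r_2,\\ B_LD_2x_2&=u_3+r_3,\end{aligned}\tag{7}$$

such that

$$\|u_j\|_\infty\le a,\qquad\|r_j\|\le K\beta^\alpha,\qquad|\operatorname{supp}z|\le3\lambda N.$$

The terms on each line will have disjoint supports, so all have norm at most one. Line $j$ will depend only on $D_1,\dots,D_{j-1}$. The *energy* of a vector at a vertex means the sum of its squared entries there.

*First line.* Let $u_1$ contain the entries of $B_Lx$ of magnitude at most $a$. The other entries form a set $S$ of size at most $\sqrt\rho N$. Let $I_1$ be the set of left vertices meeting more than $\beta d$ edges of $S\cup\operatorname{supp}x$. Then

$$|I_1|\le2\sqrt\rho N/(\beta d)=\beta n_0/2.$$

Let $x_1$ contain the entries in $S$ at vertices of $I_1$, and let $r_1$ contain the other entries in $S$. At each vertex outside $I_1$, the vector $r_1$ is obtained from $x$ through a submatrix of $B$ with at most $\beta d$ rows and columns. Hence $\|r_1\|\le K\beta^\alpha$.

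*Second line.* Let $J_1$ be the set of right vertices with more than $\beta d$ edges to $I_1$. By (3), applied to the indicator of $I_1$ with $\xi=\beta/2$,

$$|J_1|\le2\lambda^2n_0/\beta\le\lambda n_0.$$

Let $E_v$ be the energy of $x_1$ at the right vertex $v$. It is also the energy of $B_RD_1x_1$ there. The set $J_2=\{v:E_v>1/(\lambda n_0)\}$ has size at most $\lambda n_0$.

Put $g(v)=E_v$ outside $J_2$ and $g(v)=0$ on $J_2$. Then $\bar g\le1/n_0$ and $\|g\|^2\le1/(\lambda n_0)$. By (3), the set $I_2$ of left vertices with $\mathcal Mg>2/n_0$ has size at most $\lambda n_0$.

Let $z$ be the part of $B_RD_1x_1$ on edges meeting $J_1\cup J_2\cup I_2$. It is $3\lambda N$-sparse. At each right vertex $v\notin J_1\cup J_2$, put the $\lfloor\beta d\rfloor$ largest remaining entries into $r_2$, or all of them if there are fewer. Since $x_1$ has at most $\beta d$ nonzero entries at $v$, we have $\|r_2\|\le K\beta^\alpha$.

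Every entry still left at $v$ has square at most $g(v)/(\beta d)$. Put those of magnitude at most $a$ into $u_2$, and the others into $x_2$. By the definition of $I_2$, the energy of $x_2$ at every left vertex is at most $2/(\beta n_0)$. Its nonzero entries exceed $a$ in magnitude, so there are at most $2/(\beta n_0a^2)=\beta d/2$ of them at each left vertex.

*Third line.* At each left vertex, put the $\lfloor\beta d\rfloor$ largest entries of $B_LD_2x_2$ into $r_3$. Again $\|r_3\|\le K\beta^\alpha$. The other entries form $u_3$, and their squares are at most

$$\frac{2}{\beta n_0\cdot\beta d}\le a^2.$$

This proves (7).

Now put $W_1=D_3B_LD_2B_R$, $W_2=D_3B_L$ and $W_3=I$. Then

$$Wx=D_3B_LD_2z+\sum_{j=1}^3W_jD_j(u_j+r_j).$$

Let $w$ be independent of $D_1,D_2,D_3$, with $\|w\|\le1$. Neither $W_j^Tw$ nor $u_j$ depends on $D_j$. Hoeffding's inequality therefore gives

$$|\langle w,Wx-D_3B_LD_2z\rangle|\le3K\beta^\alpha+3ra\sqrt{p_k},\tag{8}$$

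except with probability $6\exp(-r^2p_k/2)$.

Let $y$ be another $k$-sparse unit vector, and let $z'$ be the sparse vector that (7) produces from $y$ and $W'$. Apply (8) to $x$ with $w=V^TW'y$. Then apply its primed version to $y$ with $w=VD_3B_LD_2z$. We obtain

$$|\langle y,Ux\rangle|\le|\langle D_2'z',B_L^TD_3'VD_3B_LD_2z\rangle|+6K\beta^\alpha+6ra\sqrt{p_k}.$$

By (6), the right side is at most $CK\rho^{\alpha/4}$. A union bound over the net and over $k$ completes the proof. ∎

The exponent can now be increased by composition. Fix $K$ and $\alpha\in(0,1/2]$. For an integer $1\le p\le N$, call $u\in\mathbb R^N$ *$p$-flat* if its $j$ largest entries have norm at most $K(j/N)^\alpha$ for every $j\ge p$. Its $j$th largest magnitude then satisfies

$$u_j^*\le Kj^{\alpha-1/2}N^{-\alpha}\qquad(j\ge p).\tag{9}$$

A $(K,\alpha)$-mixing matrix and its transpose send $p$-sparse unit vectors to $p$-flat vectors.

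**Lemma 4.** Let $u,w$ be $p$-flat, $\alpha\ne1/4$ and $r\ge1$. With probability at least $1-2\mathrm e^{-r^2p/2}$,

$$|\langle w,Du\rangle|\le C_{K,\alpha}\,r\,(p/N)^{\min\{2\alpha,1/2\}}.$$

*Proof:* Let $T$ consist of the positions of the $p$ largest entries of each vector. These positions contribute at most $K^2(2p/N)^{2\alpha}$. By (9),

$$\|u_{T^c}\|_4^4\le K^4N^{-4\alpha}\sum_{p<j\le N}j^{4\alpha-2}\le C_{K,\alpha}\,p^{-1}(p/N)^{\min\{4\alpha,1\}},$$

and the same holds for $w$. Apply Hoeffding's inequality outside $T$, using $\|(u\circ w)_{T^c}\|\le\|u_{T^c}\|_4\|w_{T^c}\|_4$. ∎

**Lemma 5.** For every power of two $N\ge2$, one can sample in polynomial time a product of $O(N\log N)$ rotations that is likely to be $(C,2/5)$-mixing.

*Proof:* For bounded $N$, take the identity. For large $N$, Lemma 1(iv) supplies the expander required by Lemma 3. Its degree $d_1$ is a power of two, of size $(\log N)^{O(1)}$. In dimension $d_1$, the corresponding degree is $d_2=(\log\log N)^{O(1)}$.

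Start with a Haar orthogonal matrix $B$ of order $d_2$. For fixed unit vectors, $\mathbb P(|\langle y,Bx\rangle|>\xi)\le2\mathrm e^{-d_2\xi^2/2}$. By Lemma 1(ii), $B$ is likely to be $(C,1/4)$-mixing. It is a product of $O(d_2^2)$ rotations.

Apply Lemma 3 in dimension $d_1$, and then in dimension $N$. The resulting matrix $U$ is likely to be $(C,1/64)$-mixing. It uses $O(\log N+\log d_1+d_2)=O(\log N)$ rotations per coordinate.

If $U$ is $(C,\alpha)$-mixing with $\alpha\ne1/4$, then Lemma 4 with $p=\lceil p_k\rceil$ and a union bound show it is likely that

$$\theta_k(UDU)\le C\big(\rho\log(\mathrm e/\rho)\big)^{\min\{2\alpha,1/2\}}\quad(1\le k\le N).$$

Thus replacing $U$ by $UDU$ raises any exponent $\alpha<1/4$ to $3\alpha/2$. Seven replacements give the exponent $(3/2)^7/64>1/4$, and an eighth gives $2/5$. The number of rotations grows by a constant factor. ∎

The last lemma adapts the usual analysis of iterative hard thresholding [24].

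**Lemma 6.** Suppose $s\ge1$, $t\ge0$ and $\delta_{6s,6t}\le1/4$. From (1), with $f$ being $t$-sparse, one can compute for each $\ell\ge1$ a vector $\hat x$ satisfying

$$\|\hat x-x\|\le C\big(2^{-\ell}\|x\|+\sigma_s(x)/\sqrt s+\|e\|\big).\tag{10}$$

The cost is $O(\ell)$ products with $A$ and $A^T$, and $O(\ell(m+n))$ further operations.

*Proof:* Let $\bar x$ keep the $2s$ largest entries of $x$. Splitting the rest into consecutive blocks of size $s$ gives

$$\|x-\bar x\|\le\sigma_s(x)/\sqrt s,\qquad\|A(x-\bar x)\|\le2\sigma_s(x)/\sqrt s.$$

Put $e'=e+A(x-\bar x)$. Let $b'$ be $b$ with its $t$ largest entries set to zero. Then $b'=A\bar x+f'+e'$, where $f'$ is $2t$-sparse. Since $\|b'\|\le\|Ax+e\|$, we have $\|f'\|\le2\|A\bar x+e'\|$. Hence $z=(\bar x,f')$ has norm at most $C(\|x\|+\|e'\|)$.

Put $\Phi=[A,I]$ and $z^0=0$. Given $z^j$, form $v=z^j+\Phi^T(b'-\Phi z^j)$. Let $z^{j+1}$ keep the $2s$ largest entries of the first block of $v$ and the $2t$ largest of the second. This selection takes linear time.

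For $T=\operatorname{supp}z\cup\operatorname{supp}z^{j+1}$, we have $\|z^{j+1}-v_T\|\le\|z-v_T\|$. Also $v-z=(I-\Phi^T\Phi)(z^j-z)+\Phi^Te'$. The RIP now gives

$$\|z^{j+1}-z\|\le2\|(v-z)_T\|\le\tfrac12\|z^j-z\|+3\|e'\|.$$

Take $\hat x$ to be the first block of $z^\ell$. ∎

## III. STABLE RECOVERY VIA FAST SENSING MATRICES

From now on, $N$ is the least power of two with $N\ge\max\{m,n,2\}$. We regard $\mathbb R^n$ as the span of the first $n$ coordinates of $\mathbb R^N$. Take $U$ from Lemma 5, and let $R_\Omega$ restrict a vector to a uniformly random set $\Omega$ of $m$ coordinates. Define

$$Ax=\sqrt{N/m}\;R_\Omega UDUx.\tag{11}$$

**Theorem 1.** For all $m,n\ge1$, the matrix (11) and its transpose can be applied in $O(N\log N)$ operations. With probability at least $0.9$,

$$\delta_{s,t}\le C\sqrt{\frac{s\log(\mathrm en/s)+t\log(\mathrm em/t)}{m}}$$

simultaneously for all $1\le s\le n$ and $0\le t\le m$ for which the numerator is at most $m$. Here $C$ is absolute, and the term involving $t$ is zero when $t=0$.

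*Proof:* The proof is in Appendix A.

**Corollary 1.** Assume (2) with a sufficiently large absolute constant. On the event of Theorem 1, the bound (10) is attained in $O(\ell N\log N)$ operations for all $x$, all $e$ and all $t$-sparse $f$.

Indeed, (2) gives $\delta_{6s,6t}\le1/4$, so Lemma 6 applies.

**Corollary 2.** Let $N$ be a power of two, $1\le t\le N$, and $Ct\log(\mathrm eN/t)\le r<N$. There is an isometry $E:\mathbb R^{N-r}\to\mathbb R^N$, computable in $O(N\log N)$ operations, with the following property. From $Ex+f+e$, with $f$ being $t$-sparse, $O(\ell N\log N)$ operations produce $\hat x$ such that

$$\|\hat x-x\|\le C\big(2^{-\ell}\|x\|+\sqrt{N/r}\,\|e\|\big).$$

*Proof:* Use (11) with $n=N$ and $m=r$, and set $E=(UDU)^TR_{\Omega^c}^T$. Then $AE=0$. Setting the $t$ largest received entries to zero gives $b'=Ex+f'+e$, where $f'$ is $2t$-sparse and $\|f'\|\le2(\|x\|+\|e\|)$.

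Apply Lemma 6, with sparsity parameters $(2t,0)$, to $Ab'=Af'+Ae$, and call the result $\hat f$. Since $\|Ae\|\le\sqrt{N/r}\,\|e\|$, the vector $\hat x=E^T(b'-\hat f)$ satisfies the claim. ∎

**Remark 1.** Under (2), Theorem 1 also supplies the RIP hypotheses of [1, Theorems 1 and 2] for the balance parameter $\sqrt{s/t}$. The guarantees proved there for the extended Dantzig selector and the extended Lasso therefore hold for the fast matrix (11), with the Gaussian order of measurements.

## IV. STABLE RECOVERY WITH NEARLY HALF OF THE MEASUREMENTS CORRUPTED

Corollary 1 tolerates a small absolute fraction of corruptions. To increase it, we adapt the distance amplification of Alon et al. [25] and Forney's reliability weights [26] to real data with noise. Guruswami and Indyk [27] used these ideas to obtain fast codes over finite alphabets.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. If $1\le s\le n$ and

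$$m\ge C_\varepsilon\,s\log(\mathrm en/s),$$

one can sample in polynomial time a matrix $A\in\mathbb R^{m\times n}$ that can be applied in $O_\varepsilon(N\log N)$ operations. With probability at least $0.9$, both of the following hold.

(i) For every $s$-sparse $x$, $\frac34\|x\|^2\le\|Ax\|^2\le\frac54\|x\|^2$.

(ii) For every $x\in\mathbb R^n$, every $f$ with at most $(1/2-\varepsilon)m$ nonzero entries and every $e$ with $\|e\|\le\eta$, a deterministic decoder given $b$, $\eta$ and an integer $\ell\ge1$ returns $\hat x$ with

$$\|\hat x-x\|\le C\big(2^{-\ell}\|x\|+\sigma_s(x)/\sqrt s\big)+C_\varepsilon\eta.$$

It uses $O_\varepsilon(\ell N\log N)$ operations.

*Proof:* The proof is in Appendix B.

**Remark 2.** The vectors $x,f,e$ may depend on $A$, and the running time does not depend on the magnitude of $f$. No matrix corrects $\lceil m/2\rceil$ errors, since an adversary could splice together the measurements of two signals. For $s$ larger than a constant, the order $s\log(\mathrm en/s)$ is necessary for this error bound even when $f=e=0$ [3, Ch. 10].

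## V. THE COST OF STABLE ENCODING

A *linear circuit* is a directed acyclic graph with $n$ input nodes and $m$ distinct output nodes. Each node has at most two incoming and two outgoing wires, and the inputs have no incoming wires. A wire $w$ from $u$ to $v$ carries the value of $u$ multiplied by a coefficient $c_w$. Every non-input node sums its incoming wires. The *size* is the number of nodes.

Let $\langle Z_w,x\rangle$ be the value carried by $w$. Let $Y_w\in\mathbb R^m$ be the change in the output caused by adding one to this value. The *round-off gain* is

$$\nu=\frac1n\sum_w\|Z_w\|^2\|Y_w\|^2.$$

To interpret it, suppose that $x$ is standard Gaussian and that the wires suffer independent centered relative errors of variance $\xi^2$. To first order, the mean squared output error is then $\xi^2\nu n$. The normalized fast Walsh–Hadamard transform has $\nu\asymp\log n$.

**Theorem 3.** Let $t\ge4$ and $R=\lfloor\log_4t\rfloor$. Suppose that $\|A\|\le1$ and

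$$\|(A\chi_i)_{T^c}\|\ge1/\kappa\quad\text{for all }i\text{ and all }|T|\le t.\tag{12}$$

Let a linear circuit of size $g$ compute $A$.

(i) Its round-off gain satisfies $g\nu\ge nR^2/(2\kappa^4)$.

(ii) If all its coefficients have magnitude at most $M$, where $M\ge1$, then

$$g\ge\frac{n}{64\kappa^4\log(1+2M)}\,\log\frac{R}{8M\kappa^2}.$$

*Proof:* The proof is in Appendix C.

Condition (12) is necessary for stable recovery. Suppose some decoder recovers every $1$-sparse signal with error at most $\kappa\eta/2$, despite $t$ corruptions and noise of norm at most $\eta$. For $\eta=\|(A\chi_i)_{T^c}\|$, the observation $b=0$ is consistent with both $0$ and $\chi_i$. Hence $1\le\kappa\eta$.

**Remark 3.** Suppose $m\asymp n$. Apart from a bounded scalar factor, our encoders consist of $O(n\log n)$ rotations, together with insertion of zeros and deletion of coordinates. Every wire thus has $\|Z_w\|\|Y_w\|=O(1)$, so $g=O(n\log n)$ and $\nu=O(\log n)$. This matches (i) for $t\asymp n$ and constant $\kappa$.

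**Remark 4.** Part (i) is in the spirit of Ailon's bound for well-conditioned Fourier circuits [28]. Part (ii) uses a determinant, as Morgenstern did [29], but also applies to orthogonal matrices, for which his bound gives nothing. For example, it gives $\Omega(n\log\log n)$ for the normalized Walsh–Hadamard matrix.

Stability is essential to both parts. Linear-size superconcentrators [30] with generic weights compute matrices with no vanishing minors, and hence give good real codes in exact arithmetic.

## VI. CONCLUSIONS AND DISCUSSION

Fast matrices can match the generalized RIP of Gaussian matrices up to a constant factor (Theorem 1). They permit stable decoding in near-linear time for every fixed corruption fraction below one half (Theorem 2). For $m\asymp n$, their encoding cost is optimal among the circuits of Section V with round-off gain $O(\log n)$ (Theorem 3).

The construction is random, its constants are large, and the decoders are analyzed in exact arithmetic. For circuits with bounded coefficients and unrestricted round-off gain, a gap remains between $n\log\log n$ and $n\log n$.

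## APPENDIX A
## PROOF OF THEOREM 1

The running time follows from Lemma 5. Fix a $(K,2/5)$-mixing matrix $U$. If $u$ is $p$-flat and $u'$ is obtained by removing its $p$ largest entries, then (9) gives

$$\|u'\|_\infty\le\frac{K(p/N)^{2/5}}{\sqrt p},\qquad\|u'\|_4^4\le\frac CN,\qquad\|u'\|_8^8\le\frac C{N^3}.\tag{13}$$

The columns of $U$ are $1$-flat, so (9) also gives $\|U\chi_i\|_4^4\le C/N$.

Put $\Psi=\sqrt{N/m}\,R_\Omega U$ and $c_i=\|\Psi\chi_i\|^2$. Then $\mathbb Ec_i=1$. The indicators of membership in $\Omega$ have nonpositive covariances, so

$$\operatorname{Var}c_i\le(N/m)\|U\chi_i\|_4^4\le C/m.$$

It is therefore likely that

$$\sum_i(c_i-1)^2\le CN/m.\tag{14}$$

Fix such an $\Omega$. Only $D=\operatorname{diag}(\zeta)$ is now random.

Fix $s,t$ as in the theorem, and set

$$p=\lceil s\log(\mathrm en/s)+t\log(\mathrm em/t)\rceil,\qquad\omega=(p/m)^{1/4}.$$

Then $s+t\le p\le m$. Since $mp\le N^2$,

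$$\sqrt{N/m}\,(m/N)^{2/5}(p/N)^{2/5}\le\sqrt{N/m}\,(mp/N^2)^{1/4}=\omega.\tag{15}$$

Let $x$ be an $s$-sparse unit vector. Write $Ux=h+u'$, where $h$ contains the $p$ largest entries, and put $M=\Psi\operatorname{diag}(u')$. Then $Ax=\Psi Dh+M\zeta$. By (15),

$$\|\Psi Dh\|\le\sqrt{N/m}\,\theta_m(U)\|h\|\le C\omega.\tag{16}$$

We need three estimates for $M$. First, for a unit vector $y\in\mathbb R^m$, the vector $w=U^TR_\Omega^Ty$ is $m$-flat, and $M^Ty=\sqrt{N/m}\,(u'\circ w)$. Separating the $m$ largest entries of $w$ and using (13), we get

$$\|u'\circ w\|\le K(m/N)^{2/5}\|u'\|_\infty+C/\sqrt N.$$

Together with (13) and (15), this yields

$$\sqrt p\,\|M\|\le C\omega.\tag{17}$$

Second, $\|M\|_F^2=\sum_ic_i(u_i')^2$. By (13), (14) and the Cauchy–Schwarz inequality,

$$\big|\|M\|_F^2-1\big|\le\|h\|^2+C/\sqrt m\le C\omega^2.\tag{18}$$

Third, $\Psi\Psi^T=(N/m)I$. Using $2(u_i')^2(u_j')^2\le(u_i')^4+(u_j')^4$, followed by (13) and (14), we find

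$$\begin{aligned}\|M^TM\|_F^2&\le\sum_i(u_i')^4\|\Psi^T\Psi\chi_i\|^2=\frac Nm\sum_i(u_i')^4c_i\\&\le\frac Nm\Big(\frac CN+CN^{-3/2}\sqrt{N/m}\Big)\le\frac Cm.\end{aligned}\tag{19}$$

Fix a large constant $r$. By (17)–(19) and the Hanson–Wright inequality,

$$\big|\|M\zeta\|^2-1\big|\le C_r\omega^2,$$

except with probability $2\mathrm e^{-rp}$. The vectors $\Psi Dh$ and $M\zeta$ depend on disjoint sets of signs. Conditioning on the first set and using Hoeffding's inequality, (16) and (17) give

$$|\langle\Psi Dh,M\zeta\rangle|\le C_r\sqrt p\,\|M\|\|\Psi Dh\|\le C_r\omega^2,$$

with the same failure probability. Hence $|\|Ax\|^2-1|\le C_r\omega^2$.

For a $t$-sparse unit vector $f\in\mathbb R^m$, both $U^TR_\Omega^Tf$ and $Ux$ are $p$-flat. Lemma 4 gives

$$|\langle f,Ax\rangle|\le C_r\sqrt{N/m}\sqrt{p/N}=C_r\omega^2,$$

except with probability $2\mathrm e^{-rp}$.

The nets for $x\in\mathbb R^n$ and $f\in\mathbb R^m$ give at most $\mathrm e^{4p}$ pairs. Since $p\ge s+t$, a large $r$ makes the union bound over the nets and over all $(s,t)$ as small as we wish. By Lemma 1(ii), both estimates extend to all sparse unit vectors. Expanding $\|Ax+f\|^2$ now gives $\delta_{s,t}\le C\sqrt{p/m}$. ∎

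## APPENDIX B
## PROOF OF THEOREM 2

By Theorem 1, there is an absolute $\gamma>0$ with the following property. If $m_0\ge Cs\log(\mathrm en/s)$, then with probability at least $0.9$ the matrix (11) with $m_0$ rows satisfies the hypothesis of Lemma 6 for $t=\lfloor\gamma m_0\rfloor$. Call this matrix $A_0$.

**Encoding.** Put $\lambda=\varepsilon\sqrt\gamma/2$, and let $d=d(\varepsilon)$ be a degree for which Lemma 1(iv) gives $(d,\lambda)$-expanders. Set

$$L=\lceil4d/\varepsilon\rceil,\qquad m_0=\lfloor m/L\rfloor.$$

For large $C_\varepsilon$, the number $m_0$ satisfies the condition above and $m_0\ge4/\varepsilon$. Fix an expander with $m_0$ vertices per side. Fix also an $L\times d$ matrix $J$ with orthonormal columns, any $d$ of whose rows are independent. One obtains $J$ by orthonormalizing the columns of a Vandermonde matrix with distinct nodes.

Compute $y=A_0x$, and place $y_i/\sqrt d$ on every edge at the left vertex $i$. Let $z_v\in\mathbb R^d$ collect the values at the right vertex $v$. Define $Ax$ by concatenating the vectors $Jz_v$ and padding with zeros to length $m$. Then $\|Ax\|=\|A_0x\|$, which proves (i). The additional cost is $O_\varepsilon(m)$.

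**Decoding the blocks.** Put $\tau=\eta\sqrt{2/(\varepsilon m)}$. Let $b_v$ be the received block at $v$, and let $k_v$ count the entries of $b_v-Jz_v$ of magnitude greater than $\tau$. At most $\varepsilon m/2$ entries of $e$ exceed $\tau$ in magnitude, so

$$\sum_vk_v\le(1-\varepsilon)m/2.\tag{20}$$

The decoder finds $\hat z_v$ minimizing the number $\hat k_v$ of entries of $b_v-J\hat z_v$ of magnitude greater than $\tau$. This takes $O_\varepsilon(1)$ operations, since it suffices to solve at most $2^L$ systems of linear inequalities of bounded size. Clearly $\hat k_v\le k_v$. The decoder assigns the weight

$$w_v=\max\{0,\,1-2\hat k_v/(L-d)\}.$$

Call $v$ *good* if $k_v+\hat k_v\le L-d$. In that case $Jz_v$ and $J\hat z_v$ differ by at most $2\tau$ in at least $d$ positions, so $\|\hat z_v-z_v\|\le C_\varepsilon\tau$.

Put $g(v)=w_v$ for good $v$, and $g(v)=-w_v$ otherwise. We claim that

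$$g(v)\ge1-2k_v/(L-d).\tag{21}$$

For good $v$, this follows from $\hat k_v\le k_v$. For any other $v$, we have both $k_v>(L-d)/2$ and $\hat k_v>L-d-k_v$. These give $w_v\le2k_v/(L-d)-1$, as claimed.

Now $m\le(1+\varepsilon/4)m_0L$ and $L-d\ge(1-\varepsilon/4)L$. By (20) and (21),

$$\bar g\ge1-\frac{(1-\varepsilon)(1+\varepsilon/4)}{1-\varepsilon/4}\ge\frac\varepsilon2.$$

Since $|g|\le1$, (3) shows that $\mathcal Mg(i)>0$ at all but $4\lambda^2m_0/\varepsilon^2=\gamma m_0$ left vertices.

**Combining the blocks.** Each edge from $i$ to $v$ proposes a value for $y_i$, namely $\sqrt d$ times its entry in $\hat z_v$. Let $\hat y_i$ be a weighted median of these proposals, with weights $w_v$. Set $\hat y_i=0$ if all the weights vanish.

If $\mathcal Mg(i)>0$, the good neighbors carry more than half of the total weight. Hence $|\hat y_i-y_i|\le C_\varepsilon\tau$. After $O_\varepsilon(m)$ operations we have therefore obtained

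$$\hat y=A_0x+f'+e',\qquad|\operatorname{supp}f'|\le\gamma m_0,\qquad\|e'\|\le C_\varepsilon\tau\sqrt{m_0}\le C_\varepsilon\eta.$$

Applying Lemma 6 to $\hat y$ proves (ii). ∎

## APPENDIX C
## PROOF OF THEOREM 3

Let $\Gamma\in\mathbb R^{g\times g}$ have as its $(v,u)$ entry the sum of the coefficients of the wires from $u$ to $v$. Put $G=(I-\Gamma)^{-1}$. We regard $x\in\mathbb R^n$ as a vector supported on the inputs, and $y=Ax$ as a vector supported on the outputs. Set

$$z=Gx,\qquad q=G^Ty.$$

Thus $z$ lists the node values, and $q$ equals $A^Ty$ on the inputs. For a wire $w$ from $u$ to $v$, we have $c_wz_u=\langle Z_w,x\rangle$ and $q_v=\langle Y_w,y\rangle$.

Since $x=z-\Gamma z$ and $y=q-\Gamma^Tq$, every function $h$ on the nodes satisfies

$$\sum_vh_v(y_vz_v-x_vq_v)=\sum_{w:u\to v}c_wz_uq_v(h_v-h_u).\tag{22}$$

Fix an input $i$. Let $h_v$ be the smaller of $R$ and the undirected distance from $i$ to $v$. All degrees are at most four, so the set $T$ of outputs with $h_v<R$ has size at most $4^R\le t$.

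Suppose $\|x\|\le1$. Since $z=y$ on the outputs, $\sum_vh_vy_vz_v\ge R\|(Ax)_{T^c}\|^2$. Since $h_i=0$ and $\|A^Ty\|\le1$, we also have $|\sum_vh_vx_vq_v|\le R\|x-\chi_i\|$. Finally, $|h_v-h_u|\le1$ on every wire. Hence (22) gives

$$R\big(\|(Ax)_{T^c}\|^2-\|x-\chi_i\|\big)\le\sum_{w:u\to v}|c_wz_uq_v|.\tag{23}$$

**Part (i).** Take $x=\chi_i$ in (23), and sum over $i$. By (12) and two applications of the Cauchy–Schwarz inequality,

$$\frac{nR}{\kappa^2}\le\sum_w\sum_i|(Z_w)_i|\,|(A^TY_w)_i|\le\sum_w\|Z_w\|\|Y_w\|\le\sqrt{2g\,n\nu}.$$

Here we used $\|A\|\le1$ and the fact that there are at most $2g$ wires. This proves (i).

**Part (ii).** In a topological ordering, $I-\Gamma$ is triangular with unit diagonal. The absolute row and column sums of $\Gamma$ are at most $2M$. Consequently the singular values of $G$ have product one, and each is at least $1/(1+2M)$. Put

$$\gamma=\frac1{32\kappa^4},\qquad\Lambda_0=(1+2M)^{g/(\gamma n)}.$$

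At most $\gamma n$ singular values of $G$ exceed $\Lambda_0$, since otherwise the product of all of them would exceed one.

Let $\mathcal X\subseteq\mathbb R^n$ consist of the vectors $x$ such that $x$ is orthogonal to the corresponding right singular vectors and $Ax$ is orthogonal to the corresponding left singular vectors. Its codimension is at most $2\gamma n$. By taking the trace of the projection onto $\mathcal X^\perp$, we find an index $i$ for which the projection $x$ of $\chi_i$ onto $\mathcal X$ satisfies

$$\|x-\chi_i\|\le\sqrt{2\gamma}=1/(4\kappa^2).$$

For this $x$, we have $\|z\|\le\Lambda_0$ and $\|q\|\le\Lambda_0$. The right side of (23) is therefore at most $2M\|z\|\|q\|\le2M\Lambda_0^2$.

Since $\kappa\ge1$, (12) gives $\|(Ax)_{T^c}\|\ge3/(4\kappa)$. The left side of (23) is thus at least $R/(4\kappa^2)$. Hence $\Lambda_0^2\ge R/(8M\kappa^2)$, and taking logarithms proves (ii). ∎
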